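# The complexity of constructing switching signals under prescribed average dwell time and activation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundu and Chatterjee make a discrete-time switched system input-to-state stable (ISS) by repeating a contractive cycle of its underlying digraph. We determine how far such periodic constructions extend to point-wise constraints with prescribed rational parameters, whose rates are written in binary. With one constraint a cycle still suffices, and it can be found in polynomial time. With the usual two, average dwell time and bounded activation of the non-ISS subsystems, deciding whether a signal exists is NP-complete when the offsets are bounded by a number given in unary. It is hard already for offsets 1 and 4. The period may have to be exponentially long, but under the same bound on the offsets some solution has a straight-line program of polynomial size. If the non-ISS subsystems form two classes with separate activation bounds, the problem is PSPACE-complete, and on a fixed digraph with 28 vertices every periodic solution may need a program of exponential size.

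## 1. Introduction

A *switched system* consists of finitely many subsystems and a *switching signal* that chooses one of them at each time. When only some transitions are allowed, the signals are the infinite walks on a digraph. Kundu and Chatterjee [1] weight this digraph with the constants of ISS-Lyapunov-like functions, and prove that repeating a closed walk of negative weight gives ISS. Such a *contractive* walk exists if and only if a contractive cycle does [2]. So a signal of this kind, with period at most the number of subsystems, can be found in polynomial time.

The older route to ISS imposes *point-wise constraints*. On every time interval it bounds the number of switches (average dwell time [3]) and the time spent in non-ISS subsystems [4]. Each bound has a rate and an offset, and prescribing these fixes the decay rate and the overshoot in advance. The motivation given in [1, §1, Remark 3 and Example 4] is that signals obeying prescribed point-wise constraints appear difficult to construct, since infinitely many intervals must be checked. No lower bound is proved there.

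We ask whether the construction of [1] can be improved so that it meets such constraints. The answer depends on how many there are. All parameters are rational, and rates are written in binary.

- **One constraint.** If a signal exists, then a cycle gives one, and it is found in polynomial time (Proposition 1).
- **The two constraints of [1, Remark 3].** Existence is NP-hard, even with offsets 1 and 4 (Theorem 1). If the offsets are bounded by a number given in unary, some solution has a straight-line program of polynomial size, and the problem is NP-complete (Theorem 2).
- **Three constraints.** With two classes of non-ISS subsystems, existence is PSPACE-complete. Short programs also cease to exist, and this needs no complexity assumption (Theorem 3).

Mitra, Liberzon and Lynch [6] verify that *all* executions of a hybrid automaton have a given average dwell time, whereas our question is whether *some* walk obeys the constraints. The closest results concern energy problems with weak upper bounds, of which ours is a special case. These are polynomial for one resource [7], which essentially covers Proposition 1. Hardness is known for several resources [8], for bounded one-counter automata [9], and for routing with a deadline at each vertex [10]. Those reductions write numbers on the edges or use an unbounded number of constraints. Here the edges carry no numbers, there are two or three constraints, and a walk may repeat any self-loop at will. To our knowledge the complexity of this case was not known.

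We borrow three ideas. Encoding truth assignments by residues is due to Stockmeyer and Meyer [11]. Combining serializability with Chinese remaindering is due to Göller and Lohrey [12], who applied it to one-counter processes and timed automata. That words with few factors are compressible is known from [15, 16]. The new ingredients are a digraph on which point-wise constraints force an exact counter, and a linear bound on the number of factors of an extremal solution of two constraints.

We formulate the problem in §2 and state the results in §3. An example is given in §4, conclusions in §5, and the proofs in §6.

**Notation.** For integers $s\le t$, $]s:t]=\{s+1,\dots,t\}$. A finite walk $W$ is regarded as a word whose letters are edges. Its length is $|W|$, and a *factor* is a block of consecutive letters. Inequalities between vectors, and the positive part $(\cdot)^+$, are taken componentwise.

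## 2. Problem Statement

### 2.1. The switched system

Consider
$$x(t+1)=f_{\sigma(t)}(x(t),v(t)),\qquad \sigma(t)\in\mathcal P=\{1,\dots,N\},$$
where $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$ is the partition into ISS and non-ISS subsystems. The allowed transitions are the edges of a digraph $G(\mathcal P,E(\mathcal P))$. Remaining at a subsystem requires a self-loop. A switching signal is an infinite walk on $G$, with edges $e_u=(\sigma(u-1),\sigma(u))$ for $u\ge1$.

Let $\mathrm N_\sigma(s,t)$ count the times $u\in\,]s:t]$ with $\sigma(u)\ne\sigma(u-1)$, and let $\mathrm T^{\mathrm U}(s,t)$ count those with $\sigma(u)\in\mathcal P_U$. The constraints of [1, Remark 3] are that, for all $0\le s\le t$,
$$\mathrm N_\sigma(s,t)\le \mathrm N_0+\frac{t-s}{\tau_a},\tag{1}$$
$$\mathrm T^{\mathrm U}(s,t)\le \mathrm T_0+\bar\rho\,(t-s).\tag{2}$$
We take $\tau_a\ge1$, $\bar\rho\in[0,1]$ and $\mathrm N_0,\mathrm T_0\ge0$.

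Different non-ISS subsystems may be given different bounds, as in [5]. The smallest such refinement splits $\mathcal P_U$ into two classes, with activation times $\mathrm T^{\mathrm U_1}$ and $\mathrm T^{\mathrm U_2}$, and replaces (2) by
$$\mathrm T^{\mathrm U_j}(s,t)\le \mathrm T_j+\bar\rho_j\,(t-s),\qquad j=1,2.\tag{3}$$
This implies (2) with $\mathrm T_0=\mathrm T_1+\mathrm T_2$ and $\bar\rho=\bar\rho_1+\bar\rho_2$.

**Remark 1.** Suppose that [1, Assumptions 1 and 2] hold with rates $\lambda_S<1$ on $\mathcal P_S$ and $\lambda_U>1$ on $\mathcal P_U$, and with a factor $\mu\ge1$ at every switch. Call the parameters *stabilizing* if
$$\kappa:=(1-\bar\rho)|\ln\lambda_S|-\bar\rho\ln\lambda_U-\tau_a^{-1}\ln\mu>0.$$
Constraints (1) and (2) give
$$\mu^{\mathrm N_\sigma(s,t)}\prod_{u\in]s:t]}\lambda_{\sigma(u)}\le \mu^{\mathrm N_0}\Big(\frac{\lambda_U}{\lambda_S}\Big)^{\mathrm T_0}e^{-\kappa(t-s)}.\tag{4}$$
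For stabilizing parameters, a closed walk whose repetition obeys (1) and (2) is therefore contractive, and it gives ISS by [1, Theorem 1]. The constraints select contractive walks that meet the prescribed transient bound (4).

### 2.2. Point-wise constraints on the underlying digraph

**Definition 1.** A *constraint* consists of a set $E_i\subset E(\mathcal P)$, a *rate* $\alpha_i\in[0,1]$ and an *offset* $B_i\ge0$. It requires
$$\#\{u\in\,]s:t]: e_u\in E_i\}\le B_i+\alpha_i(t-s)\qquad\text{for all }0\le s\le t.$$
Given $k$ constraints, a signal is *feasible* if it obeys all of them. A closed walk of positive length is *feasible* if its infinite repetition is.

In (1) the set $E_i$ consists of the edges that are not self-loops. In (2) and (3) it consists of the edges that end in the class concerned.

Unless stated otherwise, rates and offsets are rational and written in binary. We write $D$ for their least common denominator, and $B$ for a positive integer with $B_i\le B$ for all $i$.

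Long closed walks will be described by the following standard device.

**Definition 2.** A *straight-line program* for a walk $W$ is a list of walks ending with $W$, each of which is a single edge or the concatenation of two earlier entries. Its *size* is the number of concatenations.

## 3. Main Results

For one constraint the cycle construction survives.

**Proposition 1.** *If a single constraint admits a feasible signal, then it admits a feasible cycle. Existence can be decided, and such a cycle found, in polynomial time.*

For the two constraints discussed in [1], no polynomial-time construction exists unless P = NP.

**Theorem 1.** *Given $G$, $\mathcal P_U$, $\tau_a$ and $\bar\rho$, it is NP-hard to decide whether some switching signal obeys (1) and (2) with $\mathrm N_0=1$ and $\mathrm T_0=4$.*

A feasible closed walk can be exponentially long (see §4), so it cannot itself serve as a certificate. The matching upper bound comes from a structure theorem.

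**Theorem 2.** *If two constraints admit a feasible signal, then there is a feasible closed walk of length at most $N(DB+1)$ that has a straight-line program of size*
$$O\big(N^2B^3\log^2(2NDB)\big).$$
*Consequently, existence of a feasible signal for two constraints is in NP when $B$ is given in unary. In particular, the problem in Theorem 1 is NP-complete.*

A third constraint changes both conclusions.

**Theorem 3.** *Consider (1) and (3) with $\mathrm N_0=1$, $\mathrm T_1=4$ and $\mathrm T_2=2$.*

*(a) Given $G$, the two classes, $\tau_a$, $\bar\rho_1$ and $\bar\rho_2$, it is PSPACE-complete to decide whether a feasible signal exists.*

*(b) There is a digraph with 28 vertices, with a fixed choice of classes, that has the following property. For every integer $M\ge2$ there are rates of $O(\log M)$ bits for which a feasible closed walk exists, but every straight-line program for a feasible closed walk has size at least $M-1$.*

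**Remark 2.** The hard instances present no difficulty for stability. Put $f_i(x,v)=x/2+v$ on $\mathcal P_S$ and $f_i(x,v)=2x+v$ on $\mathcal P_U$, with $V_i(x)=|x|$. In all our instances the total activation rate is below $1/2$, so the parameters are stabilizing. The digraph also has a contractive cycle of length two.

**Remark 3.** The infinite number of intervals is not the source of the difficulty. The proof of Theorem 2 checks all intervals of a periodic signal in time polynomial in the size of a program for it. The hard part is finding the signal.

**Remark 4.** For a fixed number of constraints, Lemma 1 below gives an algorithm that is polynomial in $N$, $D$ and $B$. The hardness results thus rely on the rates being written in binary. In our instances $\tau_a$ is close to 1 and the activation rates are close to 0. No ISS vertex has a self-loop, since a constant signal would otherwise be feasible.

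Giving $B$ in unary is natural in view of (4): the logarithm of the overshoot constant is linear in the offsets.

## 4. Numerical Example

Take the digraph of [1, §4], with $\mathcal P_S=\{1\}$, $\mathcal P_U=\{2\}$ and edges $(1,2)$, $(2,1)$, $(2,2)$. The family $f_1(x,v)=0.815x+v$, $f_2(x,v)=1.2x+v$ has the weights used there, and the cycle $1,2,1$ is contractive.

For a real number $\theta\in[0.48,0.5]$, prescribe
$$\tau_a=\frac1{2\theta},\qquad \bar\rho=1-\theta,\qquad \mathrm N_0=2,\qquad \mathrm T_0=1.$$
These parameters are stabilizing.

Let $\sigma(t)=1$ exactly when $\lfloor(t+1)\theta\rfloor>\lfloor t\theta\rfloor$. This signal never visits vertex 1 twice in a row. In any $n$ consecutive times, its number of visits to vertex 1 differs from $n\theta$ by less than one. Since every switch enters or leaves vertex 1, both (1) and (2) hold.

Now suppose that a feasible closed walk of length $L$ visits vertex 1 exactly $j$ times. Then (1) gives $j\le\theta L$ and (2) gives $j\ge\theta L$. So for rational $\theta$ the least period is the denominator of $\theta$. For irrational $\theta$, feasible signals exist but none is periodic.

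For instance, if $\theta=2^{30}/(2^{31}+1)$, a shortest feasible closed walk is
$$\big((2,1)(1,2)\big)^{2^{30}}(2,2).$$
It has more than two billion edges and a straight-line program of size 32.

## 5. Conclusion

The cycle construction of [1] extends to one prescribed point-wise constraint. For two constraints with offsets bounded in unary, cycles must be replaced by straight-line programs, and the existence problem is NP-complete. For three constraints, short programs need not exist and the problem is PSPACE-complete.

One case is left open. For (1) and (2) with unrestricted binary offsets, we prove NP-hardness and membership in PSPACE, but not membership in NP.

## 6. Proofs

### 6.1. Backlogs

Given $k$ constraints, put $g_i(e)=1_{\{e\in E_i\}}-\alpha_i$, $g=(g_1,\dots,g_k)$ and $\mathcal B=\prod_i[0,B_i]$. Along a walk, update a *backlog* vector by
$$q(t)=\big(q(t-1)+g(e_t)\big)^+.\tag{5}$$
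This is the standard leaky-bucket recursion [17]. If $q(0)=0$, induction gives
$$q_i(t)=\max_{0\le s\le t}\sum_{u\in]s:t]}g_i(e_u).$$
Hence a signal is feasible if and only if its backlog, started from $0$, stays in $\mathcal B$.

Given a feasible closed walk $W$, extend it periodically to all integer times. Define its *stationary backlog* by $q_i(t)=\sup_{s\le t}\sum_{u\in]s:t]}g_i(e_u)$. It lies in $\mathcal B$, has period $|W|$, and satisfies (5).

The sum of $g_i$ over one period is nonpositive, so the supremum is attained at some $s$. At that time $q_i(s)=0$.

**Lemma 1.**

*(a) A closed walk is feasible if, from some $q\in\mathcal B$, the backlog stays in $\mathcal B$ along the walk and ends at a value $\le q$.*

*(b) If a feasible signal exists, then so does a feasible closed walk. Existence is decidable in polynomial space, and in time polynomial in the input size and $N(DB+1)^k$.*

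*(c) In one period of a shortest feasible closed walk, the stationary backlogs at distinct visits to the same vertex are incomparable.*

*Proof.* (a) The update (5) is monotone. Under repetition of the walk, the backlog started from $0$ is therefore at most $q$ at the start of every period, and it stays in $\mathcal B$.

(b) Along a feasible signal, $(\sigma(t),q(t))$ lies in $\mathcal P\times(\mathcal B\cap D^{-1}\mathbb Z^k)$, a set of at most $N(DB+1)^k$ elements. Some value repeats, and (a) applies. Existence is thus equivalent to the existence of a cycle in the digraph that (5) defines on this set. Such a cycle can be found by direct search. It can also be guessed step by step in polynomial space, and Savitch's theorem applies.

(c) Let $L$ be the length, and suppose $s<t<s+L$ and $\sigma(s)=\sigma(t)$. If $q(t)\le q(s)$, the part on $]s:t]$ is feasible by (a). If $q(s)\le q(t)$, the part on $]t:s+L]$ is feasible, because $q(s+L)=q(s)$. Both are shorter closed walks. ∎

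*Proof of Proposition 1.* Any two real numbers are comparable, so by Lemma 1(c) a shortest feasible closed walk is a cycle. Its stationary backlog vanishes at some vertex $i$.

For each $i$, start at $i$ with backlog $0$. For $j=1,\dots,N$ and each end vertex, compute the least backlog that can be reached in $j$ steps without exceeding the offset. Since (5) is monotone, dynamic programming does this in polynomial time. A feasible signal exists exactly when, for some $i$ and $j$, one can return to $i$ with backlog $0$. The least such $j$ gives a shortest feasible closed walk, which is a cycle. ∎

### 6.2. Proof of Theorem 2

The next lemma is known in sharper forms [15, 16]. We include a short proof.

**Lemma 2.** *Suppose that a word of length $L$ has at most $\delta n$ distinct factors of length $n$, for every $n\ge1$. Then it has a straight-line program of size $O(\delta\log^2(2L))$.*

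*Proof.* Fix $n\le L$. We choose a set $\mathcal F_n$ of factors greedily. Take the leftmost position whose factor of length $n$ does not occur in a word already chosen. Add the factor of length $2n$ that starts there, truncated at the end of the word if necessary. When the process stops, every factor of length at most $n$ occurs in a member of $\mathcal F_n$.

The chosen positions $s_1<s_2<\cdots$ are more than $n$ apart, and each is the first occurrence of its factor of length $n$. For each $s_i$ other than the first and the last, consider the $n$ windows of length $2n$ that start at $s_i-n+1,\dots,s_i$. They lie inside the word. Each contains a first occurrence, so it is itself a first occurrence. All these windows therefore carry distinct factors. Hence $(|\mathcal F_n|-2)n\le2\delta n$, that is, $|\mathcal F_n|\le2\delta+2$.

Suppose an entry of a program has a derivation tree of height $h$. Pruning that tree produces any nonempty factor of the entry, with height at most $h$ and at most $2h$ new concatenations.

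Each member of $\mathcal F_{2n}$ is a concatenation of at most four factors of members of $\mathcal F_n$. By induction, the members of $\mathcal F_{2^j}$ can be produced with height at most $2j+1$, at a cost of $O(j+1)$ concatenations each. For the largest $2^j\le L$, the whole word is a concatenation of at most two factors of members of $\mathcal F_{2^j}$. Summing over $j$ gives the bound. ∎

*Proof of Theorem 2.* Order the edges arbitrarily. Among the shortest feasible closed walks, let $W=e_1\cdots e_L$ be the lexicographically least, and let $q$ be its stationary backlog.

Incomparable points of the plane differ in both coordinates. By Lemma 1(c), each vertex is therefore visited at most $DB+1$ times, and $L\le N(DB+1)$. For the same reason, a coordinate of $q(t)$ vanishes for at most $2N$ times $t\in\,]0:L]$.

We count the factors of $W$ of length $n$. Call a window $]s:s+n]\subset\,]0:L]$ *free* if both coordinates of $q$ are positive throughout it. At most $2Nn$ windows are not free. On a free window the positive part in (5) has no effect.

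For a walk of length $n$, let $c_i(j)$ be the number of edges in $E_i$ among its first $j$ edges. Given $y\in\mathcal B$, call the walk *$y$-confined* if $0\le y_i+c_i(j)-j\alpha_i\le B_i$ for all $i$ and $j$. Equivalently,
$$\lceil j\alpha_i-y_i\rceil\le c_i(j)\le\lfloor j\alpha_i+B_i-y_i\rfloor,\qquad i=1,2,\quad 1\le j\le n.\tag{6}$$
Call the list of the $4n$ integer bounds in (6) the *profile* of $y$.

*Step 1: a free factor is determined by its end vertices, the profile of $q(s)$, and $(c_1(n),c_2(n))$.* The factor on a free window $]s:s+n]$ is $q(s)$-confined. Replace it by any $q(s)$-confined walk of length $n$ with the same end vertices and the same $(c_1(n),c_2(n))$.

Started from $q(0)$, the new backlog agrees with $q$ up to time $s$. It stays in $\mathcal B$ on the window, and agrees with $q$ again from time $s+n$ on. By Lemma 1(a), the new closed walk is feasible, and it has length $L$. By the choice of $W$, the original factor is the lexicographically least of these replacements. The set of replacements depends only on the stated data.

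*Step 2: at most $5nB$ profiles occur at each vertex.* Sort the backlogs at the visits to a vertex by increasing first coordinate. By Lemma 1(c), the second coordinate then decreases. Each of the $4n$ integers in (6) is therefore monotone along this list, and its total change is at most $B$. So the profile changes at most $4nB$ times, and takes at most $4nB+1\le5nB$ values.

Given the profile, (6) leaves at most $(B+1)^2\le4B^2$ values for $(c_1(n),c_2(n))$. The number of distinct factors of length $n$ is thus at most
$$2Nn+N^2\cdot5nB\cdot4B^2\le22N^2B^3\,n.$$
Lemma 2 now gives the required program.

It remains to check a proposed program in polynomial time. A closed walk $W$ is feasible if and only if, for each $i$, the sum of $g_i$ over $W$ is nonpositive and its sum over every factor of $WW$ is at most $B_i$.

For each entry of the program, store its end vertices. For each $i$, also store the total sum of $g_i$, and its largest sums over a prefix, a suffix and a factor. The values for a concatenation follow from those of its two parts by additions and comparisons. All the numbers have polynomially many bits. This proves membership in NP, and the last assertion follows from Theorem 1. ∎

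### 6.3. Point-wise constraints force an exact counter

Fix an integer $M\ge2$ and $\eta\in\{0,1\}$. The case $\eta=0$ will give Theorem 1, and $\eta=1$ will give Theorem 3.

A *residue automaton* is a finite directed multigraph of states and transitions. Each transition carries a modulus $m\ge1$ written in unary, a residue $a\in\{1,\dots,m\}$, and a flag $\xi\in\{0,1\}$. If $\eta=0$, all flags are $0$.

A *periodic run* is a periodic sequence of consecutive transitions, with labels $(m_i,a_i,\xi_i)$, together with a periodic sequence of positive integers $r_i$ such that
$$r_i\equiv a_i \pmod{m_i},\qquad r_{i+1}=r_i+\eta-M\xi_i.\tag{7}$$

From the automaton we build a digraph $G$. Each transition receives its own copy of the following five parts.

1. A path $\mathsf A_1\to\mathsf A_2\to\mathsf A_3\to\mathsf A_4$ of non-ISS vertices of class 1.
2. A directed cycle $\mathsf C_1\to\cdots\to\mathsf C_{6m}\to\mathsf C_1$ of ISS vertices, entered by $\mathsf A_4\to\mathsf C_1$.
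3. A non-ISS vertex $\mathsf L$ of class 1 with a self-loop, entered by $\mathsf C_{6a}\to\mathsf L$.
4. A vertex $\mathsf X$, entered by $\mathsf L\to\mathsf X$. If $\eta=0$ it is ISS. If $\eta=1$ it is non-ISS, of class 1 when $\xi=1$ and of class 2 when $\xi=0$.
5. A two-cycle $\mathsf Y_1\rightleftarrows\mathsf Y_2$ of ISS vertices, entered by $\mathsf X\to\mathsf Y_1$.

Both $\mathsf Y_1$ and $\mathsf Y_2$ have edges to the vertex $\mathsf A_1$ of every transition that may come next. There are no other edges.

Put $\Lambda=6M$ and $Q=6\Lambda+6\eta$, and prescribe
$$\mathrm N_0=1,\qquad \tau_a=\frac Q{Q-1},\qquad \mathrm T_1=4,\qquad \bar\rho_1=\frac1\Lambda.$$
If $\eta=0$, class 2 is empty and these are constraints (1) and (2). If $\eta=1$, also prescribe
$$\mathrm T_2=2,\qquad \bar\rho_2=\frac{1-1/M}{Q}.$$
In both cases the activation rates add up to $(6+\eta)/Q$.

If $\ell(s,t)$ is the number of self-loops used in $]s:t]$, then (1) reads
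$$t-s\le Q\big(\ell(s,t)+1\big).\tag{8}$$

**Lemma 3.**

*(a) Every feasible closed walk on $G$ determines a periodic run with $r_i\le6M+1$. Here $6r_i$ is the duration of its $i$-th stay on a $\mathsf C$-cycle.*

*(b) Every periodic run with $2M\le r_i<3M$ determines a feasible closed walk on $G$.*

*Proof.* (a) The walk uses a self-loop, by (8). It does not consist only of self-loops, since $\bar\rho_1<1$. Its periodic extension therefore splits into *rounds*, each of which passes through the five parts of one transition.

Let one period have length $L$ and contain $n$ rounds and $\ell$ self-loops. Let $n'\le\min(n,\ell)$ be the number of these rounds that use a self-loop.

*Each round uses exactly one self-loop.* Let $\cdots<d_0<d_1<\cdots$ be the times at which self-loops are used. Applying (8) to $]d_i:d_{i+j}-1]$ gives
$$d_{i+j}-d_i\le jQ+1\qquad(j\ge1).\tag{9}$$
We claim that
$$L\le n'Q+2(\ell-n').\tag{10}$$
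If $\ell=n'$, apply (9) over many periods. Otherwise, $\ell-n'$ of the gaps $d_{i+1}-d_i$ in each period lie within a round and have length 1. They divide the other $n'$ gaps, cyclically, into at most $\ell-n'$ blocks. Applying (9) to each block gives (10).

One period contains $(5+\eta)n+\ell$ non-ISS steps. Over a period, the activation time of each class is at most its rate times $L$. Hence
$$Q\big((5+\eta)n+\ell\big)\le(6+\eta)L.\tag{11}$$
Combining (10) and (11) gives
$$(5+\eta)Q\,(n-n')+(Q-12-2\eta)(\ell-n')\le0.$$
Since $Q\ge72$, this forces $n=n'=\ell$, and equality holds in (10) and (11). So every round uses exactly one self-loop, $L=nQ$, and each class attains its rate exactly over a period.

*The durations obey (7).* Number the rounds so that round $i$ contains $d_i$, and let it occupy $]b_i:b_{i+1}]$. It spends $6r_i$ steps on its $\mathsf C$-cycle, for a positive integer $r_i\equiv a_i\pmod{m_i}$. By (8), $6r_i\le Q$, so $r_i\le6M+1$. Also,
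$$d_i=b_i+6r_i+6.\tag{12}$$

The sequence $d_i-iQ$ is periodic, because $L=nQ$. By (9), no term exceeds an earlier one by more than 1. Periodicity then shows that any two terms differ by at most 1. In particular,
$$|d_{i+1}-d_i-Q|\le1.\tag{13}$$

Round $i$ contains $6+\xi_i$ steps of class 1. Define $\beta_0=0$ and
$$\beta_{i+1}-\beta_i=b_{i+1}-b_i-\Lambda(6+\xi_i).$$
This sequence is periodic, because class 1 attains its rate exactly. For $i<j$, the class 1 constraint on $]b_i:b_j+4]$ reads
$$\sum_{h=i}^{j-1}(6+\xi_h)+4\le4+\frac{b_j-b_i+4}{\Lambda},$$
that is, $\beta_j-\beta_i\ge-4$. By periodicity, any two terms differ by at most 4. In particular,
$$|b_{i+1}-b_i-\Lambda(6+\xi_i)|\le4.\tag{14}$$

By (12), (13) and (14), the number $6(r_{i+1}-r_i)$ differs by at most 5 from
$$Q-\Lambda(6+\xi_i)=6(\eta-M\xi_i).$$
Both numbers are multiples of 6, so they are equal. This is (7).

(b) In round $i$, spend $6r_i$ steps on the $\mathsf C$-cycle and use the self-loop once. Then spend $\Lambda(6+\xi_i)-7-6r_i\ge1$ steps on the $\mathsf Y$-cycle. The round has length $\Lambda(6+\xi_i)$. By (7) and (12), consecutive self-loops are exactly $Q$ apart, so (8) holds.

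If $\eta=1$, the range of $r_i$ forces $\xi_i=1$ exactly when $r_i=3M-1$. This happens in every $M$-th round.

Measure the class 1 backlog in units of $1/\Lambda$, so that its bound is $4\Lambda$. It rises by $\Lambda-1$ at a step of class 1 and falls by 1 at any other step. Starting a round at $0$, it equals

- $4\Lambda-4$ after $\mathsf A_4$;
- $4\Lambda-4-6r_i>0$ after the $\mathsf C$-cycle;
- $6\Lambda-6-6r_i\le4\Lambda$ after the self-loop;
- $4\Lambda-1$ after $\mathsf X$, if $\xi_i=1$.

It then decreases and reaches $0$ at the end of the round. So the class 1 constraint holds.

Finally, let $\eta=1$. The visits to $\mathsf X$-vertices are $Q$ apart. An interval $]s:t]$ containing $j\ge1$ of them has $t-s>(j-1)Q$. Its number of class 2 steps is at most
$$j-\lfloor j/M\rfloor\le(j-1)(1-1/M)+2\le\bar\rho_2(t-s)+2.$$
So the class 2 constraint holds as well. ∎

### 6.4. Proof of Theorem 1

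We reduce from 3-SAT, using the encoding of [11]. Associate the first $n$ primes $p_1,\dots,p_n$ with the $n$ variables. An integer $r$ encodes the assignment in which variable $j$ is true exactly when $p_j$ divides $r$.

Take $\eta=0$ and $M=p_1\cdots p_n$. By the Chinese remainder theorem, every assignment is encoded by some $r$ with $2M\le r<3M$.

The states of the residue automaton are the clauses, arranged in a cycle. For a clause, let $m$ be the product of the primes of its variables. Whether $r$ satisfies the clause depends only on $r$ modulo $m$. For each satisfying residue $a$, add a transition with label $(m,a,0)$ to the next clause.

By (7), $r_i$ is constant in a periodic run. The run visits every clause, so this constant encodes a satisfying assignment. Conversely, a satisfying assignment gives a periodic run with $2M\le r_i<3M$. By Lemmas 1(b) and 3, a feasible signal exists if and only if the formula is satisfiable.

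All moduli are at most $p_n^3$, and $M$ has $O(n\log(2n))$ bits. The reduction therefore takes polynomial time. ∎

### 6.5. Proof of Theorem 3

We use two published results. The first is the logspace serializability of PSPACE.

**Fact 1** ([13]; see also [12]). *For every language $\mathcal L$ in PSPACE there are a finite automaton $\mathcal A$ over $\{0,1\}$, a polynomial $\pi$, and a $\{0,1\}$-valued function $F$ computable in logarithmic space, with the following property. For every word $z$, with $n=\pi(|z|)$,*
$$z\in\mathcal L\iff\mathcal A\text{ accepts }F(z,0)\,F(z,1)\cdots F(z,2^n-1).$$
*The second argument of $F$ is written with $n$ bits.*

**Fact 2** ([14]). *The binary expansion of an integer $0\le h<p_1\cdots p_k$ can be computed in logarithmic space from its residues modulo the first $k$ primes.*

*Proof of Theorem 3.* (a) Membership in PSPACE is Lemma 1(b). For hardness, fix $\mathcal L$ in PSPACE and an input $z$. The automaton $\mathcal A$ does not depend on $z$, so we may take it to be deterministic.

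Consider the following procedure. Its input is the list of residues of an integer $0\le h<2^{n+3}$ modulo $p_1,\dots,p_{n+3}$.

- It rejects unless $2\cdot2^n\le h<3\cdot2^n$.
- Otherwise it returns the bit $F(z,h-2\cdot2^n)$, and reports whether $h$ is the *last* value $3\cdot2^n-1$.

By Facts 1 and 2, this takes logarithmic space. With $z$ fixed, the configurations of the procedure form a branching program that can be built in polynomial time. Adding a step counter and dummy queries, we arrange it in layers $0,\dots,R-1$, where $R\ge2$ is polynomial in $|z|$. Each node queries one residue of $h$. The answer selects a node of the next layer or, in the last layer, the result.

Take $\eta=1$ and $M=R\,2^n$. The states of the residue automaton are pairs consisting of a state of $\mathcal A$ and a node of the branching program. Suppose that a node in layer $j$ queries the prime $p$. For each answer $a\in\{0,\dots,p-1\}$, the corresponding transition tests
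$$r\equiv Ra+j\pmod{Rp}.$$
This says that $r\equiv j\pmod R$ and $\lfloor r/R\rfloor\equiv a\pmod p$.

For $j<R-1$, the transition has flag $0$, moves to the selected node, and leaves the state of $\mathcal A$ unchanged. For $j=R-1$ it depends on the result.

- If the procedure rejects, the transition is omitted.
- If it returns a bit and $h$ is not last, the transition has flag $0$. It feeds the bit to $\mathcal A$ and returns to the root of the program.
- If $h$ is last, the transition is present only when the bit takes $\mathcal A$ to an accepting state. It has flag $1$, and returns to the root and to the initial state of $\mathcal A$.

If $z\in\mathcal L$, the values $r=2M,2M+1,\dots,3M-1$, repeated forever, give a periodic run.

Conversely, consider a periodic run with $r_i\le6M+1$. Each pass through the program begins with $r\equiv0\pmod R$, and $r$ increases by 1 from layer to layer. Thus $h=\lfloor r/R\rfloor$ is constant during the pass and is less than $2^{n+3}$. The result of the pass is therefore correct for $h$.

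Since $r_i$ is periodic, some transition has flag $1$. At that transition $r=3M-1$, so the next value is $2M$, and $\mathcal A$ is then in its initial state. Up to the next flag, $h$ runs through $2\cdot2^n,\dots,3\cdot2^n-1$ in order. That flag certifies that $\mathcal A$ accepts the word in Fact 1. Hence $z\in\mathcal L$.

By Lemmas 1(b) and 3, a feasible signal exists if and only if $z\in\mathcal L$. The automaton, its moduli and the bit length of $M$ are all of polynomial size.

(b) Take $\eta=1$ and the automaton with one state and two transitions, labelled $(1,1,0)$ and $(1,1,1)$. Its digraph has $2\cdot14=28$ vertices and does not depend on $M$. The run $2M,\dots,3M-1$ gives a feasible closed walk, by Lemma 3(b).

Let $W$ be any feasible closed walk, and consider its run from Lemma 3(a). Since the run is periodic, $r_i$ must at some point fall by $M-1$. It climbs back by unit steps, so it takes at least $M$ values.

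Call the factor that leads from $\mathsf A_4$ through a $\mathsf C$-cycle to $\mathsf L$ a *passage*. In round $i$ it has $6r_i+1$ edges. The starting point of $W$ cuts at most one passage, so $W$ contains at least $M-1$ distinct passages.

In a program for $W$, assign each of these passages to the first entry that contains it. That entry is a concatenation, and the passage contains the two edges on either side of its junction. Distinct passages in a walk do not overlap, so each concatenation is assigned at most one passage. The program therefore has size at least $M-1$. ∎

## References

[1] A. Kundu and D. Chatterjee, *A graph theoretic approach to input-to-state stability of switched systems*, arXiv:1509.02668.

[2] A. Kundu, N. Balachandran and D. Chatterjee, *Deterministic and probabilistic algorithms for stabilizing discrete-time switched linear systems*, arXiv:1405.1857.

[3] J. P. Hespanha and A. S. Morse, *Stability of switched systems with average dwell-time*, Proc. IEEE CDC, 1999.

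[4] M. A. Müller and D. Liberzon, *Input/output-to-state stability and state-norm estimators for switched nonlinear systems*, Automatica 48 (2012).

[5] A. Kundu, D. Chatterjee and D. Liberzon, *Generalized switching signals for input-to-state stability of switched systems*, Automatica 64 (2016).

[6] S. Mitra, D. Liberzon and N. Lynch, *Verifying average dwell time of hybrid systems*, ACM Trans. Embedded Comput. Syst. 8 (2008).

[7] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba, *Infinite runs in weighted timed automata with energy constraints*, Proc. FORMATS, 2008.

[8] U. Fahrenberg, L. Juhl, K. G. Larsen and J. Srba, *Energy games in multiweighted automata*, Proc. ICTAC, 2011.

[9] J. Fearnley and M. Jurdziński, *Reachability in two-clock timed automata is PSPACE-complete*, Inform. and Comput. 243 (2015).

[10] H.-M. Ho and J. Ouaknine, *The cyclic-routing UAV problem is PSPACE-complete*, Proc. FoSSaCS, 2015.

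[11] L. J. Stockmeyer and A. R. Meyer, *Word problems requiring exponential time*, Proc. STOC, 1973.

[12] S. Göller and M. Lohrey, *Branching-time model checking of one-counter processes and timed automata*, SIAM J. Comput. 42 (2013).

[13] U. Hertrampf, C. Lautemann, T. Schwentick, H. Vollmer and K. W. Wagner, *On the power of polynomial time bit-reductions*, Proc. Structure in Complexity Theory, 1993.

[14] A. Chiu, G. Davida and B. Litow, *Division in logspace-uniform NC¹*, RAIRO Theor. Inform. Appl. 35 (2001).

[15] S. Raskhodnikova, D. Ron, R. Rubinfeld and A. Smith, *Sublinear algorithms for approximating string compressibility*, Algorithmica 65 (2013).

[16] T. Kociumaka, G. Navarro and N. Prezza, *Toward a definitive compressibility measure for repetitive sequences*, IEEE Trans. Inform. Theory 69 (2023).

[17] R. L. Cruz, *A calculus for network delay, Part I: Network elements in isolation*, IEEE Trans. Inform. Theory 37 (1991).
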